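# On the cost of finite buffers in queueing networks with model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study intensity control of a queueing network against an adversary who distorts event rates and pays for this in relative entropy, with a separate confidence level for each event. We assume that there are finitely many actions, that idling is allowed, that any event with an exactly known rate can be run alone, and that the operator chooses the initial stock. We determine how much long-run worst-case profit is lost when each buffer holds at most $B$ jobs. The loss is either of exact order $B^{-k}$, for an integer $k$ not exceeding the number of buffers, or at most exponentially small. Every such $k$ occurs. If all rates are uncertain, however slightly, the loss is always exponentially small, with no condition on the load or on uniqueness of the bottleneck. A holding cost $h$ then reduces profit by $O(h\log(1/h))$, in place of the $\sqrt h$ familiar from critically loaded queues. For stations in series with uncertain rates, a plain threshold policy is exponentially close to optimal from every initial state, with explicit constants that do not depend on the length of the line.

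**Keywords** Threshold control · Relative entropy · Processing networks · Finite buffers

**Mathematics Subject Classification** 60K25 · 90B22 · 93E20

## 1 Introduction

We consider a network of buffers whose contents are changed by arrivals, transfers, assemblies and departures. Each event earns a reward or incurs a cost. The operator sets the intensities of the events subject to joint capacity constraints, but is not sure that the true intensities are the ones she has set. She therefore maximizes profit against an adversary who is penalized by relative entropy.

For a single queue, Chen and Yao [5] showed that threshold control is optimal when the model is known. Jain, Lim and Shanthikumar [10] showed that it stays optimal when arrivals and departures carry different levels of uncertainty. They asked how uncertainty affects the optimal policy, and proposed multistage networks as a further problem. A threshold is a decision about how much storage to use. So for networks we ask how much storage is needed to come close to the best worst-case profit, and which policies achieve this.

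Without uncertainty the answer depends on the load. Take one queue with equal arrival and service rates $\mu$ and a margin $m$ per job. Threshold $B$ earns $m\mu B/(B+1)$, so the loss is of order $1/B$. With a holding cost $h$, the best threshold loses order $\sqrt h$. We show that this cost of critical load disappears from every network in our class once the rates are uncertain. Under Assumption A below, and with the initial stock chosen by the operator, we prove the following.

- For any pattern of uncertain and exactly known rates, the loss is of exact order $B^{-k}$ or at most exponentially small. The alternative, and the integer $k$, are determined by a recursion on drift vectors (Theorem 1).
- The exponential case holds whenever no action uses two exactly known rates, and in particular whenever all rates are uncertain (Theorem 2).
- In a line of any length with confidence parameters at most $\bar\theta<\infty$, threshold control earns at least a fraction $1-2e^{-mB/(2\bar\theta)}$ of the optimum (Theorem 3). The exponent is sharp.

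Robust control of a multiclass single-server queue has been analyzed by Cohen [6] and Cohen and Saha [7] in a scaling where the adversary perturbs rates only at the diffusion scale, so that heavy traffic persists. We hold the confidence levels fixed, as in [10], and let the buffers grow. Atar, Dupuis and Shwartz [1, 2] obtained large-deviation limits for a risk-sensitive overflow criterion in networks. Our Hamiltonian has the same form as theirs, but our criterion is long-run profit and we obtain rates of convergence.

For known models, backpressure methods [11, 14] give gaps of order $1/B$. Exponential bounds of the kind we seek appear in Huang and Neely [9], who assume a unique and sharp dual solution, and in [13]. Both allow packets to be dropped. Our dual problem is not convex, it may have many separated solutions, and the adversary may move among them. We make no assumption on these solutions.

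Our policy is a backpressure rule with a nonlinear potential, an idea used in [11, 12]. The recursion for $k$ is an analogue of facial reduction [3]. To our knowledge, the classification, its collapse under uncertainty, and the bound for lines are new.

Section 2 sets up the model. Section 3 proves the classification. Section 4 examines the effect of the confidence levels, and Section 5 treats threshold control of lines.

## 2 Model formulation

### 2.1 Nominal model

There are $n$ buffers and a finite set $E$ of events. Event $e$ changes the vector $X_t$ of buffer contents by $d_e\in\mathbb Z^n$ and earns $r_e\in\mathbb R$. An *action* is a vector $a\in\mathbb R_+^E$ of intensities, and $a$ *uses* $e$ if $a_e>0$. The set $A$ of actions is finite.

A policy chooses a predictable mixture of actions, which gives intensities $\lambda(t)\in\operatorname{conv}A$. With buffer size $B$, an action may receive positive weight only if every event it uses keeps the state in $\{0,\dots,B\}^n$. This framework includes admission, routing, scheduling, assembly, batches and simultaneous use of several resources.

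### 2.2 Robust model

Each event has a confidence parameter $\theta_e\in(0,\infty]$. We call $e$ *uncertain* if $\theta_e<\infty$ and *exact* otherwise. Nature chooses predictable factors $\kappa_e(t)\ge0$, with $\kappa_e=1$ for exact events, and the true intensities are $\kappa_e\lambda_e$.

We require the resulting law to be absolutely continuous with respect to the nominal one, with finite relative entropy, on each finite interval. On $[0,T]$ this entropy is $\mathbb E\int_0^T\sum_e\lambda_e\ell(\kappa_e)\,dt$, where $\ell(\kappa)=\kappa\log\kappa-\kappa+1$ and the expectation is under the true law [4, 10]. The payoff is the long-run version of the criterion in [10]:

$$J=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_e\lambda_e\big(\kappa_er_e+\theta_e\ell(\kappa_e)\big)\,dt,\qquad \infty\cdot0=0. \tag{1}$$

Let $g_B$ be the supremum of $\inf_\kappa J$ over initial states and policies with buffer size $B$. Some freedom in the initial state is necessary, since a network in which jobs only circulate earns nothing when started empty.

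**Assumption A** The idle action $0$ belongs to $A$. For each exact event $e$, some action uses $e$ and no other event.

This assumption is in force throughout. Its second part is void when all events are uncertain. In that case random routing is also covered, by actions that run several outcomes in fixed proportions. The constants $c,C>0$ depend only on the network and on $\theta$.

### 2.3 Relative entropy and prices

Put $\varphi_e(s)=\theta_e(1-e^{-s/\theta_e})$ for uncertain events and $\varphi_e(s)=s$ for exact events. For every admissible $\kappa$,

$$\kappa s+\theta_e\ell(\kappa)\ge\varphi_e(s),\quad\text{with equality at }\kappa=\varphi_e'(s). \tag{2}$$

Each $\varphi_e$ is increasing. It is strictly concave and bounded above when $e$ is uncertain.

**Lemma 1** *Suppose a policy keeps the state in a finite set $\mathcal X$. For $\Phi:\mathcal X\to\mathbb R$ put $\sigma_e(x)=r_e+\Phi(x+d_e)-\Phi(x)$. If $\sum_e\lambda_e\varphi_e(\sigma_e(X_{t-}))\ge g$ at all times, then $J\ge g$ for every $\kappa$. If this sum is at most $g$ at all times, then $J\le g$ for $\kappa_e=\varphi_e'(\sigma_e(X_{t-}))$.*

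*Proof* Since $\kappa\le\ell(\kappa)+2$, the event counts have finite means. By Dynkin's formula, replacing $r_e$ by $\sigma_e(X_{t-})$ in (1) changes the expected integral by $\mathbb E\Phi(X_T)-\Phi(X_0)$, which is bounded. Now apply (2). □

For a vector of *prices* $q\in\mathbb R^n$ define

$$s_e(q)=r_e+q\cdot d_e,\qquad F_a(q)=\sum_ea_e\varphi_e(s_e(q)),\qquad H(q)=\max_{a\in A}F_a(q),\qquad g^*=\inf_qH(q).$$

We have $g^*\ge0$ because $0\in A$. Lemma 1 with $\Phi(x)=q\cdot x$ gives $g_B\le g^*$.

Call $q$ *optimal* if $H(q)=g^*$. At an optimal $q$, call $a$ *tight* if $F_a(q)=g^*$. The function $H$ need not be convex or coercive, so we also need to understand it at infinity.

Let $\Sigma$ be the closure of $\{s(q):q\in\mathbb R^n\}$ in the compact space $[-\infty,\infty]^E$. For $\bar s\in\Sigma$, let $E_-$, $E_0$ and $E_+$ be the sets of events for which $\bar s_e$ is $-\infty$, finite and $+\infty$. Put $\varphi_e(+\infty)=\theta_e$. Call $\bar s$ *slack* if some action $a$ that uses no event of $E_-$ has $\sum_ea_e\varphi_e(\bar s_e)>g^*$.

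**Lemma 2** *If $\bar s\in\Sigma$ is not slack, there is an optimal $\bar q$ such that $s_e(\bar q)=\bar s_e$ on $E_0$ and the tight actions at $\bar q$ use only events of $E_0$. In particular, optimal prices exist.*

*Proof* Let $s(q^i)\to\bar s$ and $V=\operatorname{span}\{d_e:e\in E_0\}$. Write $q^i=p^i+v^i$ with $p^i\in V$ and $v^i\perp V$. Then $p^i$ converges to some $p$. For a large $i$, the vector $v=v^i$ satisfies $v\cdot d_e>0$ on $E_+$ and $v\cdot d_e<0$ on $E_-$.

By Assumption A every event of $E_+$ is uncertain, since otherwise $\bar s$ would be slack. Consider $F_a(p+tv)$ as $t\to\infty$.

- If $a$ uses an event of $E_-$, it tends to $-\infty$.
- If $a$ uses an event of $E_+$ and none of $E_-$, it is strictly less than $\sum_ea_e\varphi_e(\bar s_e)\le g^*$.
- Otherwise it is constant and at most $g^*$.

Hence $\bar q=p+tv$ has the stated properties for large $t$. Finally, if $H(q^i)\to g^*$, then no limit point of $s(q^i)$ is slack, so an optimal price exists. □

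## 3 Characterization of the optimal loss

### 3.1 The depth of a network

Fix an optimal $q$ and let

$$G_a=\nabla F_a(q)=\sum_ea_e\varphi_e'(s_e(q))\,d_e .$$

This is the drift of action $a$ when nature plays $\kappa_e=\varphi_e'(s_e(q))$. Let $S_1$ be the set of tight actions. For $j\ge1$ define

$$\begin{aligned}
W_j&=\text{the largest linear subspace of the convex cone generated by }\{G_a:a\in S_j\},\\
R_j&=\{a\in S_j:G_a\in W_j\},\\
S_{j+1}&=\{a\in S_j:d_e\in W_j\text{ for every event }e\text{ used by }a\}.
\end{aligned}$$

The empty set generates the cone $\{0\}$. Note that $S_{j+1}\subseteq R_j\subseteq S_j$. Informally, $W_j$ consists of the directions in which the actions of $S_j$ can steer the state both ways, and $S_{j+1}$ keeps the actions that create no noise in other directions.

Let $P_j$ be the orthogonal projection onto $W_j$. We use two elementary facts.

First, the vectors $G_a$ with $a\in R_j$ generate $W_j$ as a cone. Indeed, if $w=\sum c_aG_a\in W_j$ with all $c_a>0$, then each $-G_a$ in this sum also lies in the cone. By compactness of the unit sphere, there is $\gamma>0$ such that

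$$\max_{a\in R_j}G_a\cdot u\ge\gamma|P_ju|\qquad\text{for all }u,\text{ whenever }R_j\ne\emptyset. \tag{3}$$

One $\gamma$ serves for all $j$, because only finitely many distinct sets $S_j$ occur.

Second, the cone is pointed modulo $W_j$. So there is a vector $v_j$ with

$$v_j\perp W_j,\qquad G_a\cdot v_j\ge1\quad\text{for }a\in S_j\setminus R_j. \tag{4}$$

In particular $R_1\neq\emptyset$, since otherwise a small step along $-v_1$ would decrease $H$. Define

$$k(q)=\sup\{j:R_j\ne\emptyset\},\qquad k=\min\{k(q):q\text{ optimal}\}.$$

We call $k$ the *depth* of the network. Put $W_0=\mathbb R^n$. If $W_j=W_{j-1}$, then $S_{j+1}=S_j$ and the recursion is constant from then on. So if $k(q)$ is finite, the dimension drops at each of the first $k(q)$ steps. Hence $k\in\{1,\dots,n,\infty\}$.

**Theorem 1** *Under Assumption A there are $c,C>0$ such that, for all $B\ge1$,*

$$cB^{-k}\le g^*-g_B\le CB^{-k}\quad\text{if }k<\infty,\qquad\qquad 0\le g^*-g_B\le Ce^{-cB}\quad\text{if }k=\infty.$$

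### 3.2 Proof of the lower bound

Let $k<\infty$ and choose an optimal $q$ with $k(q)=k$. Let nature play the constants $\kappa_e=\varphi_e'(s_e(q))>0$. Fix any policy, and let $\pi(x,a)$ be a limit point of the expected fractions of time spent in state $x$ using action $a$. For every function $f$ on $\{0,\dots,B\}^n$,

$$\sum_{x,a}\pi(x,a)\sum_ea_e\kappa_e\big(f(x+d_e)-f(x)\big)=0. \tag{5}$$

Let $\pi_a$ denote the marginal on actions. Linear functions $f$ give $\sum_a\pi_aG_a=0$. By (2), action $a$ earns at rate $F_a(q)-q\cdot G_a$. Writing $p_j=\pi(A\setminus S_j)$, we get

$$J\le\sum_a\pi_aF_a(q)\le g^*-cp_1. \tag{6}$$

Multiply $\sum_a\pi_aG_a=0$ by $v_j$. By (4), $\pi(S_j\setminus R_j)\le Cp_j$, and so

$$\pi(A\setminus R_j)\le Cp_j. \tag{7}$$

Next take $f(x)=|(I-P_j)x|^2$. The inner sum in (5) equals

$$2(I-P_j)x\cdot G_a+\sum_ea_e\kappa_e|(I-P_j)d_e|^2 .$$

The first term vanishes for $a\in R_j$ and is at least $-CB$ for other actions. The second term is nonnegative, and is at least $c$ for $a\in R_j\setminus S_{j+1}$. Thus $\pi(R_j\setminus S_{j+1})\le CB\,\pi(A\setminus R_j)$, and (7) gives $p_{j+1}\le CBp_j$.

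Since $R_{k+1}=\emptyset$, (7) yields $1\le Cp_{k+1}\le CB^kp_1$. Together with (6), this proves the lower bound. □

### 3.3 Proof of the upper bound

The first lemma removes directions in which nature could move the prices at no cost. Call an optimal price *regular* if $R_1=S_1$ and $d_e\in W_1$ for every uncertain event used by a tight action.

**Lemma 3** *For every optimal $q$ there is a regular $q'$ such that $S_1(q')\subseteq S_1(q)$ and*

$$F_a(q'+u)=F_a(q+u)\qquad\text{for all }a\in S_1(q')\text{ and }u\in\mathbb R^n. \tag{8}$$

*Moreover $k(q')\le k(q)$.*

*Proof* Suppose $q$ is not regular. If $R_1\ne S_1$, take $v=-v_1$. Otherwise take $v=(I-P_1)d_e$, where $e$ is an uncertain event used by a tight action and $d_e\notin W_1$. In both cases $G_a\cdot v\le0$ for all tight $a$.

By concavity, $F_a(q+tv)\le g^*$ for tight $a$ and $t>0$. Equality holds only if $G_a\cdot v=0$ and $v\cdot d_e=0$ for all uncertain events used by $a$. In that case $F_a$ is invariant under translation by $v$. By the choice of $v$, equality fails for at least one tight action.

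For small $t$, the actions that were not tight stay below $g^*$. So $q+tv$ is optimal, has a strictly smaller tight set, and satisfies (8). Repeating this finitely often gives $q'$.

By (8), the surviving actions have the same drifts at $q'$ as at $q$. By induction on $j$, the sets $S_j$, $W_j$ and $R_j$ at $q'$ are contained in those at $q$. Hence $k(q')\le k(q)$. □

The second lemma constructs a potential whose increments imitate prices. The imitation is very accurate near a prescribed finite set of values. The lemma also keeps the state away from the boundary.

**Lemma 4** *Fix a finite set $\Gamma\subset\mathbb R$, a number $M\ge3$ with $\Gamma\subset[3-M,M-3]$, and $\eta\in(0,\frac12]$. There is a constant $C_1$ with the following property. For every $\varepsilon\in(0,\frac12]$ and integer $K\ge1$, there are a nonempty set $\mathcal X\subset\mathbb Z^n\cap[0,C_1K/\varepsilon]^n$ and a function $\Phi$ on $\mathcal X$ such that each $x\in\mathcal X$ has a price $q$ satisfying, for all $e$:*

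*(i) if $s_e(q)\ge1-M$, then $x+d_e\in\mathcal X$ and $\sigma_e(x)\ge\min(s_e(q),M)-\eta$;*

*(ii) if $s_e(q)$ is within $\varepsilon^{j-1}$ of $\Gamma$ for some $1\le j\le K$, then also $\sigma_e(x)\ge s_e(q)-2\eta\varepsilon^j$.*

*Proof* Form a grid from the points $\pm M$, the multiples of $\eta\varepsilon$ in $[-M,M]$, and, for each $2\le j\le K$, the multiples of $\eta\varepsilon^j$ within $2\varepsilon^{j-1}$ of $\Gamma$. List it as $M=z_0>z_1>\dots>z_b=-M$. Each of the $K$ scales contributes $O(1/\varepsilon)$ points, so $b=O(K/\varepsilon)$.

Let $\psi$ be the piecewise linear function on $[0,b]$ with $\psi(i)=z_i$, and let $U(y)=\int_0^y\psi$. Then $U$ is concave and continuously differentiable. Put $\Delta=\max_i\sum_e|d_{e,i}|$ and $\bar x=(b\Delta,\dots,b\Delta)$. Define

$$\Phi(x)=\max\Big\{\sum_e\big(U(N_e)-r_eN_e\big):\ N\in[0,b]^E,\ \bar x+\sum_eN_ed_e=x\Big\}. \tag{9}$$

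The $N_e$ here are real. Let $\mathcal X$ be the set of integer points at which (9) is feasible. It contains $\bar x$ and lies in $[0,2b\Delta]^n$.

Let $N$ attain the maximum at $x\in\mathcal X$. The constraints are linear, so the equality constraint has a Lagrange multiplier $q$. Each $N_e$ then maximizes $U(y)-s_e(q)y$ over $[0,b]$. Hence $\psi(N_e)$ equals $s_e(q)$ truncated to $[-M,M]$.

Suppose the interval $[\psi(N_e)-\xi,\psi(N_e))$ contains two grid points. If $N_e\in[i,i+1)$, it then contains $z_{i+1}$ and $z_{i+2}$. So $N_e+1\le b$ and $\psi(N_e+1)\ge z_{i+2}\ge\psi(N_e)-\xi$. Increasing $N_e$ by one gives a feasible point of (9) at $x+d_e$. Therefore $x+d_e\in\mathcal X$ and

$$\sigma_e(x)\ge U(N_e+1)-U(N_e)\ge\psi(N_e+1)\ge\psi(N_e)-\xi .$$

By construction of the grid, we may take $\xi=2\eta\varepsilon\le\eta$ in case (i) and $\xi=2\eta\varepsilon^j$ in case (ii). □

**Proposition 1** *There is a constant $C_0$ with the following property. For every $\varepsilon\in(0,\frac12]$ and every integer $1\le K\le k$, some stationary policy and initial state use buffers of size at most $C_0K/\varepsilon$ and guarantee $J\ge g^*-C_0\varepsilon^K$.*

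*Proof* We attach a neighborhood and some constants to each $\bar s\in\Sigma$. None of them will depend on $\varepsilon$ or $K$.

*Step 1: slack points.* If $\bar s$ is slack, continuity gives an action $a$, numbers $\bar M,\bar\eta>0$ and a neighborhood of $\bar s$ on which

$$s_e\ge1-\bar M\ \text{ for all }e\text{ used by }a,\qquad\sum_ea_e\varphi_e\big(\min(s_e,\bar M)-\bar\eta\big)\ge g^*. \tag{10}$$

*Step 2: other points.* If $\bar s$ is not slack, take $\bar q$ from Lemma 2 and then a regular $q'$ from Lemma 3. Let $S_j,W_j,R_j,G_a$ and $\gamma$ refer to $q'$. The actions of $S_1$ use only events of $E_0$. Since $k(q')\ge k$, we have $R_j\ne\emptyset$ for all $j\le k$.

Let $D=\max(1,\max_e|d_e|)$. By (8) and Taylor's theorem, there is $L>0$ such that, for $a\in S_1$, $|u|\le1/D$ and $0\le\xi\le1$,

$$\sum_ea_e\varphi_e(\bar s_e+d_e\cdot u-\xi)\ge g^*+G_a\cdot u-L\xi-L\max_e|d_e\cdot u|^2. \tag{11}$$

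The maximum is over the uncertain events used by $a$, and is zero if there are none. Set

$$\beta=\min\Big(\frac1D,\frac{\gamma}{4LD^2}\Big),\qquad\bar\eta=\frac{\gamma\beta}{4L}.$$

For a price $q$, let $u$ be the projection of $q-\bar q$ onto $\operatorname{span}\{d_e:e\in E_0\}$. Then $s_e(q)=\bar s_e+d_e\cdot u$ on $E_0$, and $u\to0$ as $s(q)\to\bar s$. Choose a neighborhood of $\bar s$ on which $|u|\le\beta$.

*Step 3: the potential.* Finitely many of these neighborhoods cover $\Sigma$. Let $\Gamma$ be the set of finite coordinates of the centers that are not slack. Choose $M$ as in Lemma 4 and at least every $\bar M$. Choose $\eta\le\frac12$ at most every $\bar\eta$.

Given $\varepsilon$ and $K$, take $\mathcal X$ and $\Phi$ from Lemma 4. By Lemma 1, it suffices to find at each $x\in\mathcal X$ an action $a$ whose events lead into $\mathcal X$ and for which

$$\sum_ea_e\varphi_e(\sigma_e(x))\ge g^*-C\varepsilon^K. \tag{12}$$

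Let $q$ be the price that Lemma 4 assigns to $x$. If $s(q)$ lies in the neighborhood of a slack center, then (12) follows from (10) and Lemma 4(i).

*Step 4: choice of scale.* Otherwise $s(q)$ lies in a neighborhood from Step 2. Put $t_0=|u|\le\beta$ and $t_j=|P_ju|$. Let $j$ be the first index in $\{1,\dots,K\}$ with $t_j>\beta\varepsilon^j$, and let $j=K$ if there is none. In either case

$$t_{j-1}\le\beta\varepsilon^{j-1}.$$

By (3), some $a\in R_j$ has $G_a\cdot u\ge\gamma t_j$. Every event used by $a$ has $d_e\in W_{j-1}$, so

$$|s_e(q)-\bar s_e|=|d_e\cdot u|\le Dt_{j-1}\le\varepsilon^{j-1}.$$

By Lemma 4, these events lead into $\mathcal X$ and satisfy $\sigma_e(x)\ge s_e(q)-2\eta\varepsilon^j$.

It remains to bound the last term of (11). If $j=1$, regularity of $q'$ bounds it by $LD^2t_1^2\le\gamma t_1/4$. If $j\ge2$, it is at most $LD^2\beta^2\varepsilon^{2j-2}\le\gamma\beta\varepsilon^j/4$. Applying (11) with $\xi=2\eta\varepsilon^j$ gives

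$$\sum_ea_e\varphi_e(\sigma_e(x))\ \ge\ g^*+\gamma t_j-\frac{\gamma\beta}2\varepsilon^j-\frac\gamma4\big(t_j+\beta\varepsilon^j\big)\ =\ g^*+\frac{3\gamma}4\big(t_j-\beta\varepsilon^j\big).$$

The right side exceeds $g^*$ if $t_j>\beta\varepsilon^j$. Otherwise $j=K$, and it is at least $g^*-\gamma\beta\varepsilon^K$. This proves (12). □

To finish the proof of Theorem 1, let $B$ be large. If $k<\infty$, take $K=k$ and $\varepsilon=C_0k/B$. If $k=\infty$, take $\varepsilon=\frac12$ and $K=\lfloor B/(2C_0)\rfloor$. Small values of $B$ are covered by $g_B\ge0$. □

*Form of the policy.* At each state we may simply maximize the left side of (12) over the actions that lead into $\mathcal X$. Suppose the intensities are constrained separately, as in [10], so that $A=\prod_e\{0,\mu_e\}$. This rule then runs $e$ exactly when $x+d_e\in\mathcal X$ and $\sigma_e(x)>0$. The function (9) is concave on a convex set. So along each line $x+td_e$ in $\mathcal X$, event $e$ is run exactly when $t$ is below a threshold.

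*Discounting.* Applying Dynkin's formula to $e^{-\delta t}\Phi(X_t)$ gives the corresponding bounds for the discounted criterion of [10]. Started at a maximizer of $\Phi$, the same policy guarantees $(g^*-C_0\varepsilon^K)/\delta$ for every discount rate $\delta>0$. No policy with buffer size $B$ guarantees more than $g^*/\delta+CB$.

## 4 Effect of ambiguity parameters on the loss

Let $g(h)$ be the optimal worst-case payoff when buffers are unlimited and each job costs $h>0$ per unit time to hold. The operator again chooses the initial state.

**Theorem 2** *Under Assumption A, suppose that no action uses more than one exact event. This holds in particular if all events are uncertain. Then $k=\infty$, and for all $B\ge1$ and $0<h\le\frac12$,*

$$0\le g^*-g_B\le Ce^{-cB},\qquad 0\le g^*-g(h)\le Ch\log(1/h).$$

*Proof* By Lemma 3 it suffices to show that $k(q)=\infty$ at regular prices. Let $a$ be tight at such a price. Both $G_a$ and the directions of the uncertain events used by $a$ lie in $W_1$. If $a$ uses an exact event, subtracting shows that its direction lies in $W_1$ too. Thus $S_2=S_1$, and the recursion is constant with $R_j\ne\emptyset$. The first estimate now follows from Theorem 1.

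A policy with buffer size $B$ pays at most $hnB$ per unit time for holding. Taking $B$ to be a suitable multiple of $\log(1/h)$ gives $g^*-g(h)\le Ch\log(1/h)$.

For the remaining inequality, let nature play $\kappa_e=\varphi_e'(s_e(q))$ with $q$ optimal. The expected payoff up to time $T$, before holding costs, is at most $Tg^*+q\cdot(X_0-\mathbb EX_T)$. If $\mathbb E|X_T|$ is bounded along a sequence $T\to\infty$, the long-run payoff is at most $g^*$. If not, the average holding cost tends to infinity and the payoff is $-\infty$. □

For one queue, therefore, uncertainty in either the arrivals or the departures is enough. When $k$ is finite, the same argument gives the upper bound $g^*-g(h)\le Ch^{k/(k+1)}$.

A *server network* is one in which the events are partitioned among servers. Independently of the others, each server either idles or runs one of its events $e$ at a rate $\mu_e>0$.

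**Proposition 2** *A server network has depth $1$ or $\infty$. Among general networks with $n$ buffers, every depth $1,\dots,n$ occurs.*

*Proof* Consider a server network at a regular price. The tight set is the product of the servers' sets of best options, and all tight drifts lie in $W_1$. So all best options of one server have the same drift modulo $W_1$. If this common class is zero for every server, then $S_2=S_1$ and $k(q)=\infty$. Otherwise every tight action uses an event with $d_e\notin W_1$, so $S_2=\emptyset$ and $k(q)=1$.

For the second statement it suffices to obtain depth $n$ with $n$ buffers, since unused buffers can be added. Let all events be exact. Each buffer $j$ has an arrival with reward $0$ and a departure with reward $1$. Each buffer $j\ge2$ also has a purchase at cost $\frac12$ and a sale for $\frac12$. In *mode* $j$ the operator may run, at unit rates, any subset of the following: the arrival at $j$, the departure from $j$, and (if $j<n$) one of the two trades at $j+1$. Then

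$$H(q)=\max_j\Big[q_j^++(1-q_j)^++\mathbf 1_{\{j<n\}}\big|q_{j+1}-\tfrac12\big|\Big].$$

So $g^*=1$, and the optimal prices are those with $q_1\in[0,1]$ and $q_2=\dots=q_n=\frac12$.

For $0<q_1<1$, an action is tight exactly when it runs both the arrival and the departure of its mode. By induction, $S_j$ consists of the tight actions of modes $j,\dots,n$, and $W_j$ is spanned by coordinates $j+1,\dots,n$. Hence $R_n\ne\emptyset$ and $S_{n+1}=\emptyset$, so $k(q)=n$. At $q_1\in\{0,1\}$ the tight set is larger and the drifts are unchanged, so $k(q)\ge n$. □

In this example each mode can correct the next buffer for free, but must disturb its own buffer to do so. Each such level gains a factor $1/B$.

## 5 Threshold control of multistage lines

Consider stations $0,\dots,n$ in series. Station $0$ admits jobs to buffer $1$. Station $i\ge1$ moves a job from buffer $i$ to buffer $i+1$, or out of the system if $i=n$. Station $i$ has intensity at most $\mu_i>0$ and reward $r_i$, and the margin is $m=\sum_ir_i>0$. The case $n=1$ is the system of [10].

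As $q$ varies, $(s_0,\dots,s_n)$ ranges over all vectors with sum $m$, and $H=\sum_i\mu_i\varphi_i(s_i^+)$. Concavity gives $\varphi_i(s^+)\ge\varphi_i(m)\min(s^+,m)/m$. Equality in the resulting bound on $H$ is obtained by putting the whole margin on one station. Hence

$$g^*=\min_i\mu_i\varphi_i(m).$$

The *threshold policy* runs each station at full intensity unless its input buffer is empty or its output buffer holds $B$ jobs.

**Theorem 3** *Suppose $\theta_i\le\bar\theta<\infty$ for all $i$. For every $n$, all rates $\mu_i$, every $B\ge1$ and every initial state in $\{0,\dots,B\}^n$, the threshold policy guarantees*

$$J\ge\big(1-2e^{-mB/(2\bar\theta)}\big)\,g^*.$$

The potential in the proof is a smoothed minimum of linear functions of cumulative inventory. A minimum of this type solves the tandem overflow problem of [2], and the smoothing is that of [8].

*Proof* Put $\beta=m/\bar\theta$, $y_0=0$ and $y_i=\sum_{l\le i}(x_l-B/2)$. Let

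$$Z=\sum_{i=0}^ne^{\beta y_i},\qquad w_i=e^{\beta y_i}/Z.$$

Choose $q$ with $s_0(q)=m$ and $s_i(q)=0$ for $i\ge1$, and set $\Phi(x)=q\cdot x-\bar\theta\log Z$.

A completion at station $i\ge1$ lowers $y_i$ by one and leaves the other $y_l$ unchanged. An admission raises $y_1,\dots,y_n$ by one. In both cases we obtain

$$\sigma_i(x)=-\bar\theta\log\big(1-w_i(1-e^{-\beta})\big),\qquad\varphi_i(\sigma_i(x))=\theta_i\Big[1-\big(1-w_i(1-e^{-\beta})\big)^{\bar\theta/\theta_i}\Big].$$

The last expression is concave in $w_i$. It vanishes at $w_i=0$ and equals $\varphi_i(m)$ at $w_i=1$. Therefore $\mu_i\varphi_i(\sigma_i(x))\ge w_ig^*$.

If station $i$ is starved, then $w_i=e^{-\beta B/2}w_{i-1}$. If it is blocked, then $w_i=e^{-\beta B/2}w_{i+1}$. So the stopped stations have total weight at most $2e^{-\beta B/2}$. Summing over the running stations and applying Lemma 1 completes the proof. □

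Thus buffers of size $\lceil(2\bar\theta/m)\log(2/\varepsilon)\rceil$ secure a fraction $1-\varepsilon$ of the optimum in every such line. The next result shows that the exponent in Theorem 3 and the logarithm in Theorem 2 cannot be improved in general.

**Proposition 3** *Let $n=1$, $\mu_0=\mu_1=\mu$ and $\theta_0=\theta_1=\theta<\infty$. Then, as $B\to\infty$,*

$$g^*-g_B\sim g^*\,(1-e^{-m/\theta})\,e^{-mB/(2\theta)},$$

*and $g^*-g(h)\ge ch\log(1/h)$ for small $h$.*

*Proof* Put $\alpha_0=m/(2\theta)$ and $f(x)=\cosh(\alpha(x-B/2))$. Choose $\alpha>\alpha_0$ so that $f(B+1)/f(B)=e^{\alpha_0}$. Take $\Phi(x)=(m/2-r_0)x-\theta\log f(x)$. Then

$$\varphi(\sigma_0)=\theta\Big(1-e^{-\alpha_0}\frac{f(x+1)}{f(x)}\Big),\qquad\varphi(\sigma_1)=\theta\Big(1-e^{-\alpha_0}\frac{f(x-1)}{f(x)}\Big).$$

Both are nonnegative on $\{0,\dots,B\}$, because $f$ is log-convex and symmetric. The first vanishes at $B$ and the second at $0$. Their sum is constant, so both parts of Lemma 1 apply and give $g_B=2\mu\theta(1-e^{-\alpha_0}\cosh\alpha)$.

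The equation for $\alpha$ reads $e^{\alpha-\alpha_0}=(1+e^{-\alpha B})/(1+e^{-\alpha(B+2)})$. Hence $0<\alpha-\alpha_0\le e^{-\alpha_0B}$, and then $\alpha-\alpha_0\sim(1-e^{-2\alpha_0})e^{-\alpha_0B}$. Expanding $\cosh\alpha$ about $\alpha_0$ proves the first claim.

For the second, let nature slow only the server, by the factor $1/\rho$ where $\rho=e^{m/\theta}$. As in the proof of Theorem 2, we may pass to a sequence of horizons along which $\mathbb EX_T$ is bounded. Along a further subsequence, let $\pi_l$ be the limiting fraction of time spent at level $l$. Let $\epsilon_l$ be the part of $\pi_l$ during which service capacity is unused, and put $\epsilon=\sum_l\epsilon_l$.

We have $\pi_0=\epsilon_0$. Balancing crossings between adjacent levels gives $\pi_{l+1}-\epsilon_{l+1}\le\rho\pi_l$. Hence $\pi_l\le\rho^l\epsilon$. For every integer $L\ge1$, the payoff therefore falls short of $g^*$ by at least

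$$g^*\epsilon+hL\Big(1-\frac{\epsilon\rho^L}{\rho-1}\Big)^+.$$

If $\epsilon\ge\sqrt h$, the first term suffices. Otherwise take $L$ to be a small multiple of $\log(1/h)$. □

## 6 Conclusion

Under Assumption A, the worst-case profit lost to finite buffers is either of the order of an integer power of $1/B$ or at most exponentially small. The power laws require exactly known rates. When all rates are uncertain, logarithmic storage suffices in every network, and in a line plain thresholds achieve this uniformly in its length.

Several questions remain. The constants in Theorems 1 and 2 come from a compactness argument and depend on $\theta$, and we do not give an efficient way to compute $g^*$ or the set $\Gamma$ for a general network. The best exponential rate is identified only in Proposition 3. For finite depth, we have only an upper bound on the loss caused by holding costs.
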